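\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{alg}[definition]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Stein paradox for slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

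\begin{document}
\maketitle

\begin{abstract}
Polar slice sampling splits the factor $\norm{x}^{1-d}$ off the target density and thereby relies on the target being centered at the origin. We ask which factors can be split off without risk, meaning that the spectral gap is at least that of uniform slice sampling wherever the target is centered. For a class of spherically symmetric targets that includes Gaussian and $t$-distributions, these are exactly the superharmonic functions. For Gaussian targets with unknown mean, uniform slice sampling can be strictly improved at every mean simultaneously if and only if $d\ge3$, in analogy with Stein's paradox. The polar factor is not superharmonic, but $\norm{x}^{2-d}$ is. For this factor we also prove a dimension-independent lower bound of $1/3$ on the spectral gap for correctly centered targets that are log-concave along rays, and we determine its high-dimensional relaxation time for Gaussian targets as a function of the centering error.
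\end{abstract}

\noindent\textbf{Keywords:} MCMC, slice sampling, spectral gap, superharmonic function, admissibility

\noindent\textbf{MSC Classification:} 65C05, 60J22, 31B05, 62C15

\section{Introduction}\label{Sec:Intro}

Suppose that approximate samples are needed from a distribution $\pi$ on $\R^d$ that is known through a non-normalized density $\varrho\colon\R^d\to[0,\infty)$, so that
\begin{equation*}
\pi(A)=\frac1C\int_A\varrho(x)\dd x,\qquad C:=\int_{\R^d}\varrho(x)\dd x\in(0,\infty).
\end{equation*}
Slice sampling (see e.g.~\cite{BG}) turns each factorization $\varrho=u\cdot(\varrho/u)$ into a $\pi$-reversible Markov chain. We call $u$ the \emph{factor}. It can be any measurable function that is positive and finite almost everywhere. The transition kernel, denoted by $P_u$, is the following.

\begin{alg}\label{alg}
From the state $X_{n-1}=x$, slice sampling with factor $u$ moves in two steps.
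\begin{enumerate}
\item Sample a threshold $t$ uniformly from $(0,\varrho(x)/u(x))$.
\item Sample $X_n$ from the density proportional to $u$ on the slice $\{\varrho/u>t\}$.
\end{enumerate}
\end{alg}

The factor $u=1$ gives uniform slice sampling (USS), and $u(x)=\norm{x}^{1-d}$ gives the polar slice sampling (PSS) of Roberts and Rosenthal \cite{RR}. For a standard Gaussian target the spectral gap of USS is $2/(d+2)$, while that of PSS is at least $1/2$ by a theorem of Rudolf and Sch\"ar \cite{RS}. However, USS is unaffected by a translation of the target, whereas PSS has a distinguished point, its pole, which should be placed at the center of the target. That center is usually unknown. This leads to the question of the present paper:
\begin{center}
\emph{Which factors are at least as good as $u=1$, no matter where the target is centered?}
\end{center}
One might expect that a gain near the pole must be paid for elsewhere, so that only constants qualify. We show that this is true for $d\le2$ and false for $d\ge3$.

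\medskip
\noindent\textbf{Motivating calculation.}
The inverse spectral gap of $P_u$ is at least one plus the variance of $\log(\varrho/u)$ under $\pi$, see Lemma~\ref{Lem:variational}. For $\pi=\No(m,I)$ and $u(x)=\norm{x}^{-a}$ with $a>0$, a Taylor expansion shows that this variance is
\begin{equation*}
\frac d2+\frac{a\,(a+2-d)}{\norm{m}^2}+o(\norm{m}^{-2}),\qquad \norm{m}\to\infty .
\end{equation*}
The value for USS is $d/2$. Hence a distant pole does harm as soon as $a>d-2$, and the exponent of PSS exceeds this threshold by one. The second term equals $\Delta u(m)/u(m)$, which suggests that the sign of $\Delta u$ is decisive. A single test function can only bound the gap from above, though. Our main task is to show that $\Delta u\le0$ controls all test functions at all centers, without any loss in the constant.

\medskip
Let us recall what is known. Natarovskii, Rudolf and Sprungk \cite{NRS} bound the gap of USS from below by $1/(d+1)$ for rotationally invariant log-concave targets. The bound $1/2$ of \cite{RS} for PSS holds for smooth targets that are rotationally invariant about the pole and log-concave along rays. It has recently been carried over, with constant $1/16$, to the implementable Gibbsian variant of PSS \cite{SHR,RS26}. The total variation bounds of \cite{RR} allow asymmetric targets, but deteriorate with an asymmetry parameter. Sch\"ar \cite{Sch} introduces the factors $\norm{x}^{k-d}$, under the name $k$-PSS, as a device for analyzing USS and PSS. He obtains gap estimates for targets that are rotationally invariant or have a homogeneous structure about the pole, including the lower bound $2/(d+2)$ for USS with Gaussian targets. Criteria for fitting the factor to one given target are proposed in \cite{Hei}. We are not aware of an earlier comparison of two factors that is uniform in the location of the target.

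Our results concern mainly densities $\varrho(x)=\psi(\norm{x-m}^2/2)$ with an arbitrary center $m\in\R^d$.
\begin{itemize}
\item If $\psi$ is convex and $u$ is superharmonic, then
\begin{equation*}
\gap_\pi(P_u)\ge\min\Big\{\gap_\pi(P_1),\frac{2}{d+2}\Big\},
\end{equation*}
and the constant is optimal for $d\ge3$ (Theorem~\ref{Thm:comparison}, Example~\ref{Ex:sharp}).
\item A factor satisfies $\gap_\pi(P_u)\ge\gap_\pi(P_1)$ for all centers and all log-convex $\psi$ if and only if it is superharmonic (Theorem~\ref{Thm:characterization}).
\item On the family $\No(m,I)$, $m\in\R^d$, USS has the best possible worst-case gap. It cannot be improved if $d\le2$. If $d\ge3$, every non-constant superharmonic factor has a strictly larger gap at every $m$ (Theorem~\ref{Thm:Stein}).
\item For $d\ge3$ the factor $\norm{x}^{2-d}$ combines these guarantees with a gap of at least $1/3$ on the class of \cite{RS}. For $\No(m,I)$ its inverse gap is, uniformly in $m$,
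\begin{equation*}
\frac d2\bigg(1-\Big(\frac{d}{d+\norm{m}^2}\Big)^2\bigg)+o(d),
\end{equation*}
see Theorem~\ref{Thm:2PSS}.
\end{itemize}
Corollaries~\ref{Cor:general} and \ref{Cor:powers} treat targets without spherical symmetry.

These statements parallel the theory of estimating a normal mean. There the usual estimator is minimax, but admissible only for $d\le2$ \cite{St56}, and the phenomenon is governed by recurrence and superharmonic functions \cite{Br,St81}. The same holds for predictive densities \cite{GLX,Ko}. Our necessity arguments follow the Gaussian integration by parts used in that literature. Sufficiency needs a different argument, since the spectral gap is an eigenvalue and not an expected loss. We start from the duality between the chain of states and the chain of thresholds \cite{NRS,RS}. We then prove an identity in which $\Delta u$ appears with a definite sign, and apply the Dirichlet principle on the slices of USS.

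The paper is organized as follows. Section~\ref{Sec:Pre} fixes notation and gives a variational description of $P_u$. Section~\ref{Sec:general} treats general factors, and Section~\ref{Sec:polar} specializes to powers of the norm. Section~\ref{Sec:Con} discusses limitations and open questions. Three auxiliary statements are collected in the appendix.

\section{Preliminaries}\label{Sec:Pre}

We write $\langle\cdot,\cdot\rangle_\pi$ and $\norm{\cdot}_\pi$ for the inner product and norm of $L_2(\pi)$. The spectral gap $\gap_\pi(P)$ of a $\pi$-reversible kernel $P$ is one minus the norm of $P$ on the mean-zero functions in $L_2(\pi)$. For a random vector $\zeta$ with independent copy $\zeta'$ we put $\Var\zeta:=\frac12\E\norm{\zeta-\zeta'}^2$. By Fatou's lemma this quantity is lower semicontinuous under convergence in distribution. The gap of $P_u$ does not change if $u$ is multiplied by a constant or altered on a null set, or if $\varrho$ and $u$ are composed with the same invertible affine map.

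A factor is called \emph{superharmonic} if it agrees almost everywhere with a superharmonic function on $\R^d$. Equivalently, it is locally integrable and $\Delta u\le0$ in the sense of distributions. We use the following classical facts, see \cite{AG}. Sums and minima of two superharmonic functions are superharmonic, and so are increasing limits that are finite somewhere. For $d\le2$, superharmonic factors are constant. For $d\ge3$, they satisfy $u(x)\ge c\min\{1,\norm{x}^{2-d}\}$ almost everywhere for some $c>0$, so they are not integrable. They have a locally integrable weak gradient. With standard mollifiers $\eta_n$, the functions
\begin{equation}\label{Eq:mollify}
u_n:=u*\eta_n+1/n
\end{equation}
are therefore smooth, superharmonic and bounded away from zero, and $u_n\to u$, $\nabla u_n\to\nabla u$ almost everywhere.

We work on the logarithmic scale and set
\begin{equation*}
V:=-\log\varrho,\qquad h:=\log u,\qquad W:=V+h .
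\end{equation*}
Let $X\sim\pi$, let $\xi$ be an independent standard exponential random variable, and define
\begin{equation*}
Y:=V(X)+\xi,\qquad S:=W(X)+\xi=Y+h(X).
\end{equation*}
Then $e^{-Y}$ and $e^{-S}$ are the thresholds drawn from the state $X$ by $P_1$ and $P_u$, respectively. The pairs $(X,Y)$ and $(X,S)$ have the densities
\begin{equation}\label{Eq:joint}
C^{-1}e^{-y}\,\ind_{\{V(x)<y\}}\qquad\text{and}\qquad C^{-1}e^{-s}u(x)\,\ind_{\{W(x)<s\}} .
\end{equation}
Inside expectations and variances, functions on $\R^d$ are evaluated at $X$.

Let $\F$ be the set of functions $f(w)=\E\, g(w+\xi)$ with $g\in C_c^\infty(\R)$. Such an $f$ is smooth and satisfies $f-f'=g$. It vanishes near $+\infty$ and is a multiple of $e^w$ near $-\infty$. In particular, it is bounded and Lipschitz, and $f'$ is integrable. The next lemma is the form in which we use the duality of \cite{NRS} and \cite[Theorem~3.2]{RS}.

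\begin{lemma}\label{Lem:variational}
For $\varphi\in L_2(\pi)$ we have
\begin{equation}\label{Eq:form}
\langle\varphi,P_u\varphi\rangle_\pi=\sup_f\big\{2\,\E[\varphi f(W)]-\E f(W)^2-\E f'(S)^2\big\}.
\end{equation}
Moreover, $\gap_\pi(P_u)=1/(1+\Gamma_u)$, where $\Gamma_u\in[0,\infty]$ is the best constant in
\begin{equation}\label{Eq:Gamma}
\Var f(W)\le\Gamma_u\,\E f'(S)^2 .
\end{equation}
In both statements $f$ may range over $\F$ or over all bounded Lipschitz functions. In particular, $\Gamma_u\ge\Var W$.
\end{lemma}

\begin{proof}
Let $K$ map $g\in L_2(\operatorname{law}S)$ to $\E[g(S)\mid X=\cdot\,]\in L_2(\pi)$. By \eqref{Eq:joint} we have $P_u=KK^*$. Hence
\begin{equation*}
\langle\varphi,P_u\varphi\rangle_\pi=\sup_g\big\{2\langle\varphi,Kg\rangle_\pi-\E g(S)^2\big\},\qquad
1-\gap_\pi(P_u)=\sup_g\frac{\Var Kg}{\Var g(S)},
\end{equation*}
where $g$ may range over any dense subset, for example one that contains $C_c^\infty(\R)$. For bounded Lipschitz $k$, integration by parts gives $\E(k-k')(w+\xi)=k(w)$. Apply this to $k=f$ and to $k=f^2$. For $g=f-f'$ we obtain $Kg=f\circ W$ and
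\begin{equation}\label{Eq:isometry}
\E g(S)^2=\E f(W)^2+\E f'(S)^2 .
\end{equation}
This proves \eqref{Eq:form}. Since $\E g(S)=\E f(W)$, we also get $\Var g(S)=\Var f(W)+\E f'(S)^2$, and the formula for the gap follows. For the last claim take $f(w)=\max\{-n,\min\{w,n\}\}$ and let $n\to\infty$.
\end{proof}

\section{Spectral Gap Comparison}

We first compare slice sampling with a general factor to USS. Afterwards we apply the comparison to PSS and its relatives.

\subsection{General Slice Sampling}\label{Sec:general}

The Laplacian of the factor enters through the following identity, which needs no symmetry.

\begin{lemma}\label{Lem:identity}
Let $V,u\in C^2(\R^d)$ with $\inf u>0$ and $V(x)\to\infty$ as $\norm{x}\to\infty$. Let $z\in C^2([\min V,\infty))$ and put
\begin{equation*}
\Phi:=z\circ V,\qquad c(x,y):=z'(y)+z(y)-\Phi(x).
\end{equation*}
Then, for $f\in\F$ and $F:=f\circ W$,
\begin{equation}\label{Eq:identity}
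\E\big[z'(V)\norm{\nabla F}^2\big]+\E\big[(z'+z'')(Y)f'(S)^2\norm{\nabla h}^2\big]
=\E\Big[f'(S)^2\Big(\Delta\Phi+c(X,Y)\frac{\Delta u}{u}\Big)\Big].
\end{equation}
If $z'\ge0$ and $\Delta u\le0$, the right-hand side is at most $\E[f'(S)^2\Delta\Phi]$.
\end{lemma}

\begin{proof}
Put $k:=(f')^2$ and define the vector fields
\begin{equation*}
J(x,y):=\nabla\Phi(x)+c(x,y)\nabla h(x),\qquad
A(x):=\int_{V(x)}^\infty e^{-y}\,k(y+h(x))\,J(x,y)\dd y .
\end{equation*}
Since $k$ vanishes near $+\infty$ and $h$ is bounded below, only a compact set of pairs $(x,y)$ contributes. Thus $A$ is a compactly supported $C^1$ field. We have
\begin{align*}
J(x,V(x))&=z'(V)\nabla W,\\
\operatorname{div}_xJ&=\Delta\Phi-\nabla\Phi\cdot\nabla h+c\,\Delta h,\\
\partial_yJ&=(z'+z'')(y)\nabla h .
\end{align*}
With $k$ and $k'$ evaluated at $y+h(x)$ under the integrals, differentiation gives
\begin{equation*}
\operatorname{div}A=-e^{-V}k(W)z'(V)\nabla V\cdot\nabla W+\int_V^\infty e^{-y}\big(k'\,\nabla h\cdot J+k\operatorname{div}_xJ\big)\dd y ,
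\end{equation*}
and integration by parts in $y$ gives
\begin{equation*}
\int_V^\infty e^{-y}k'\,\nabla h\cdot J\dd y=-e^{-V}k(W)z'(V)\nabla h\cdot\nabla W+\int_V^\infty e^{-y}k\,\nabla h\cdot(J-\partial_yJ)\dd y .
\end{equation*}
The terms $\nabla\Phi\cdot\nabla h$ cancel. Using $\Delta h+\norm{\nabla h}^2=\Delta u/u$, we arrive at
\begin{equation*}
\operatorname{div}A=-e^{-V}z'(V)\norm{\nabla F}^2+\int_V^\infty e^{-y}k\Big(\Delta\Phi+c\,\frac{\Delta u}{u}-(z'+z'')(y)\norm{\nabla h}^2\Big)\dd y .
\end{equation*}
The integral of $\operatorname{div}A$ over $\R^d$ is zero, which by \eqref{Eq:joint} is \eqref{Eq:identity}. If $z'\ge0$, then $c(X,Y)\ge0$ because $Y\ge V(X)$.
\end{proof}

The simplest choice of $z$ already yields a bound that is uniform over all superharmonic factors.

\begin{corollary}\label{Cor:general}
Let $V\in C^2(\R^d)$ tend to infinity at infinity and satisfy $\Delta V\le L$. Assume the Poincar\'e inequality $\Var F\le C_P\,\E\norm{\nabla F}^2$ for $F\in C^1_c(\R^d)$. Then every superharmonic factor $u$ satisfies
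\begin{equation*}
\gap_\pi(P_u)\ge\frac1{1+C_PL}.
\end{equation*}
\end{corollary}

\begin{proof}
For the factors \eqref{Eq:mollify} and $f\in\F$, Lemma~\ref{Lem:identity} with $z(y)=y$ gives $\Var f(W)\le C_PL\,\E f'(S)^2$. This passes to $u$ by bounded convergence, and Lemma~\ref{Lem:variational} applies.
\end{proof}

For $\No(m,I)$ this gives $1/(d+1)$, which falls short of the gap of USS by a factor of about two. To recover that factor we have to use the second term in \eqref{Eq:identity}. We do so for the following targets.

\begin{definition}\label{Def:profile}
The target has \emph{center} $m\in\R^d$ and \emph{profile} $\psi\colon[0,\infty)\to[0,\infty)$ if $\psi$ is continuous and $\varrho(x)=\psi(\norm{x-m}^2/2)$. In this case $\Pi$ denotes averaging over spheres around $m$, which is an orthogonal projection on $L_2(\pi)$.
\end{definition}

A convex profile is non-increasing, because $\varrho$ is integrable. A profile is \emph{log-convex} if it is positive and $\log\psi$ is convex, and then it is convex. The targets $\No(m,\sigma^2I)$, the densities $\exp(-\norm{x-m}^\alpha)$ with $0<\alpha\le2$, all spherical $t$-distributions and, more generally, all bounded scale mixtures of spherical Gaussian densities have log-convex profiles.

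\begin{theorem}\label{Thm:comparison}
Let $\pi$ have an arbitrary center and a convex profile, and let $u$ be a superharmonic factor. Then
\begin{equation}\label{Eq:operator}
\langle\varphi,P_u\varphi\rangle_\pi\le\langle\varphi,P_1\varphi\rangle_\pi+\frac{d}{d+2}\norm{\varphi-\Pi\varphi}_\pi^2
\end{equation}
for all $\varphi\in L_2(\pi)$. Consequently,
\begin{equation}\label{Eq:gapmin}
\gap_\pi(P_u)\ge\min\Big\{\gap_\pi(P_1),\frac{2}{d+2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The slices of USS are balls around the center, so $P_1=\Pi P_1\Pi$. For mean-zero $\varphi$, the first term on the right of \eqref{Eq:operator} is therefore at most $(1-\gap_\pi(P_1))\norm{\Pi\varphi}^2_\pi$. Since $P_u$ is positive semi-definite, \eqref{Eq:gapmin} follows from \eqref{Eq:operator}.

To prove \eqref{Eq:operator} we may assume $m=0$, and also $d\ge3$, as $u$ is constant otherwise. Until Step~5 we further assume that $u$ is smooth with $\inf u>0$ and that $\psi=e^{-v}$ is smooth and positive with $\psi'<0$. Let $z$ be the inverse function of $v$ and write $r=\norm{x}$. Then
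\begin{equation*}
\Phi=r^2/2,\qquad \Delta\Phi=d,\qquad z'(V)\,\partial_rV=r .
\end{equation*}
Convexity of $\psi$ means $v''\le(v')^2$. As $(z'+z'')\circ v=((v')^2-v'')/(v')^3$, it gives $z'+z''\ge0$. We abbreviate $\beta:=z''/z'$.

Fix $f\in\F$ and split $F=f\circ W$ into $F_0:=\Pi F$ and $F_\perp:=F-F_0$. These functions are smooth and compactly supported. The spherical means of $\nabla F_0\cdot\nabla F_\perp$ vanish, so Lemma~\ref{Lem:identity} yields
\begin{equation}\label{Eq:three}
d\,\E f'(S)^2\ge\E\big[z'(V)\norm{\nabla F_0}^2\big]+\E\big[z'(V)\norm{\nabla F_\perp}^2\big]+\E\big[(z'+z'')(Y)f'(S)^2\norm{\nabla h}^2\big].
\end{equation}
We treat the three terms in turn. The set $\{V<y\}$ is the centered ball $B_R$ of radius $R=\sqrt{2z(y)}$, and $z'(y)\dd y=R\dd R$.

\medskip
\noindent\textbf{Step 1: The radial part.}
Write $F_0=f_0\circ V$, with $f_0$ constant to the left of $\min V$. Then $f_0'(V)=z'(V)\,\partial_rF_0/r$ is bounded, so $f_0$ is bounded and Lipschitz. The density of $Y$ is $C^{-1}e^{-y}$ times the volume of $B_R$, and this volume is $R/d$ times the surface area of $\partial B_R$. Changing variables from $y$ to $R$, we get
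\begin{equation}\label{Eq:step1}
d\,\E f_0'(Y)^2=\E\Big[f_0'(V)^2\frac{r^2}{z'(V)}\Big]=\E\big[z'(V)\norm{\nabla F_0}^2\big].
\end{equation}

\noindent\textbf{Step 2: The non-radial part.}
We separate radial and spherical derivatives, as is usual for weighted Poincar\'e inequalities of rotationally invariant measures, cf.~\cite{CR}. The first non-zero eigenvalue of the Laplacian on the unit sphere is $d-1$. Moreover, $(\partial_rF_\perp)^2\ge\partial_r(F_\perp^2)/r-F_\perp^2/r^2$. Hence
\begin{equation*}
\E\big[z'(V)\norm{\nabla F_\perp}^2\big]\ge\E\Big[z'(V)\Big(\frac{\partial_r(F_\perp^2)}{r}+(d-2)\frac{F_\perp^2}{r^2}\Big)\Big]
=\E\big[z'(V)\,r^{1-d}\,\partial_r(r^{d-2}F_\perp^2)\big].
\end{equation*}
We integrate by parts along rays. There are no boundary terms, and $\partial_r(z'(V)e^{-V})=-r(1-\beta(V))e^{-V}$. Therefore
\begin{equation}\label{Eq:step2}
\E\big[z'(V)\norm{\nabla F_\perp}^2\big]\ge\E\big[(1-\beta(V))F_\perp^2\big].
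\end{equation}

\noindent\textbf{Step 3: The term with the factor.}
Put $G_y(x):=f(y+h(x))$. Then $\nabla G_Y(X)=f'(S)\nabla h(X)$, and $G_y$ coincides with $F$ on $\partial B_R$. By the Dirichlet principle, the Dirichlet integral of $G_y$ over $B_R$ is at least that of the harmonic function with the same boundary values. A homogeneous harmonic polynomial $p$ of degree $j$ satisfies $\int_{B_R}\norm{\nabla p}^2=(j/R)\int_{\partial B_R}p^2$, and different degrees are orthogonal in both integrals. Expanding in spherical harmonics, we obtain
\begin{equation*}
\int_{B_R}\norm{\nabla G_y}^2\ge\frac1R\int_{\partial B_R}F_\perp^2 .
\end{equation*}
Multiply by $C^{-1}e^{-y}(z'+z'')(y)\ge0$, integrate over $y$ and change variables to $R$. This gives
\begin{equation}\label{Eq:step3}
\E\big[(z'+z'')(Y)f'(S)^2\norm{\nabla h}^2\big]\ge\E\big[(1+\beta(V))F_\perp^2\big].
\end{equation}

\noindent\textbf{Step 4: Combination.}
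When \eqref{Eq:step1}--\eqref{Eq:step3} are inserted into \eqref{Eq:three}, the function $\beta$ cancels, and
\begin{equation*}
\E f'(S)^2\ge\E f_0'(Y)^2+\frac2d\norm{F_\perp}_\pi^2 .
\end{equation*}
Thus the expression under the supremum in \eqref{Eq:form} is at most
\begin{equation*}
\Big(2\langle\varphi,F_0\rangle_\pi-\norm{F_0}_\pi^2-\E f_0'(Y)^2\Big)+\Big(2\langle\varphi-\Pi\varphi,F_\perp\rangle_\pi-\frac{d+2}{d}\norm{F_\perp}_\pi^2\Big).
\end{equation*}
By \eqref{Eq:form} for the factor $1$, the first bracket is at most $\langle\varphi,P_1\varphi\rangle_\pi$. The second is at most $\frac{d}{d+2}\norm{\varphi-\Pi\varphi}_\pi^2$. This proves \eqref{Eq:operator} in the smooth case.

\medskip
\noindent\textbf{Step 5: Approximation.}
In general, take $u_n$ from \eqref{Eq:mollify} and
\begin{equation*}
\psi_n(t):=\int\psi(t+s)\chi_n(s)\dd s+e^{-t}/n,
\end{equation*}
where $\chi_n$ is a smooth probability density supported in $[1/n,2/n]$. These satisfy the additional assumptions. The corresponding densities $\varrho_n$ converge pointwise to $\varrho$ and are bounded by the integrable function $\bar\varrho:=\varrho+e^{-r^2/2}$. Fix $f\in\F$ and a bounded $\varphi$. By dominated convergence, the expression under the supremum in \eqref{Eq:form} and the last term of \eqref{Eq:operator} converge to their values for $(\varrho,u)$. The same is true of
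\begin{equation*}
\langle\varphi,P_1\varphi\rangle_\pi=\frac1C\int_0^\infty\frac{\big(\int_{\{\varrho>t\}}\varphi\dd x\big)^2}{\operatorname{vol}\{\varrho>t\}}\dd t\qquad(\text{with }0/0:=0),
\end{equation*}
since the integrands converge for all but countably many $t$ and are bounded by $\sup\varphi^2\cdot\operatorname{vol}\{\bar\varrho>t\}$. Taking the supremum over $f$ after the limit gives \eqref{Eq:operator} for bounded $\varphi$, and density gives it for all $\varphi\in L_2(\pi)$.
\end{proof}

\begin{remark}\label{Rem:IAT}
For mean-zero $\varphi$, the integrated autocorrelation time under $P$ is $2\langle\varphi,(I-P)^{-1}\varphi\rangle_\pi/\norm{\varphi}_\pi^2-1$. Suppose that $\gap_\pi(P_1)>0$. As inversion reverses the order of positive operators, \eqref{Eq:operator} shows that no function of $\norm{x-m}$ has a larger autocorrelation time under $P_u$ than under USS. For functions with $\Pi\varphi=0$ it gives the upper bound $d+1$, whereas USS achieves the value $1$. So the comparison does not extend to every observable, just as Stein's improvement does not hold in every coordinate.
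\end{remark}

The minimum in \eqref{Eq:gapmin} cannot be dropped, and $2/(d+2)$ cannot be replaced by a larger number.

\begin{example}\label{Ex:sharp}
Let $d\ge3$, $q\ge1$ and $\varrho(x)=(1-r^2)_+^q$, which has a convex profile. USS maps $r^{2j}$ to a polynomial of degree $j$ in $r^2$ with leading coefficient $\frac{d}{d+2j}\cdot\frac{q}{q+j}$. Such polynomials are dense among the radial functions, so these coefficients are the non-zero eigenvalues, and
\begin{equation*}
\gap_\pi(P_1)=1-\frac{d}{d+2}\cdot\frac{q}{q+1}\searrow\frac2{d+2}\qquad\text{as }q\to\infty .
\end{equation*}
Consider the superharmonic factor $u(x)=\norm{e_1-\varepsilon x}^{2-d}$ with small $\varepsilon\ge0$, and take $f(w)=e^{-w/q}$ on the range of $W$, which is bounded below. Then $F=(1-r^2)u^{-1/q}$ and $\E f'(S)^2=\E F^2/(q(q+2))$, so that
\begin{equation*}
\Gamma_u\ge q(q+2)\big(1-(\E F)^2/\E F^2\big).
\end{equation*}
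For $\varepsilon=0$ the right-hand side is $dq/(d+2q+2)=\Gamma_1$. Since $u$ is harmonic near the unit ball, the mean of $u^{-p}$ over the sphere of radius $r\le1$ is $1+p(p+1)(d-2)^2\varepsilon^2r^2/(2d)+O(\varepsilon^3)$. The mean of $r^2$ under the density proportional to $(1-r^2)_+^b$ is $d/(d+2b+2)$. Hence $(\E F)^2/\E F^2$ equals its value at $\varepsilon=0$ multiplied by
\begin{equation*}
1-\frac{(d-2)^2(d+2)\,\varepsilon^2}{q^2(d+2q+4)(d+2q+6)}+O(\varepsilon^3).
\end{equation*}
For every $q$ we conclude that $\gap_\pi(P_u)<\gap_\pi(P_1)$ if $\varepsilon>0$ is small enough.
\end{example}

For Gaussian targets we need a version of the comparison that keeps track of the remainder. Let $F^{[j]}$ be the component of $F\in L_2(\No(m,I))$ of degree $j$ in the Hermite expansion. Recall that $F$ lies in the Gaussian Sobolev space $H^1$ if and only if $\sum_j j\norm{F^{[j]}}_\pi^2<\infty$. In that case the sum equals $\E\norm{\nabla F}^2$, and $\norm{F^{[1]}}_\pi=\norm{\E\nabla F}$, see \cite{BGL}.

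\begin{lemma}\label{Lem:Gauss}
Let $\pi=\No(m,I)$, let $u$ be a superharmonic factor and put $\nabla h:=\nabla u/u$. For bounded Lipschitz $f$ and $F=f\circ W$,
\begin{equation}\label{Eq:Gauss}
\sum_{j\ge1}\max\{j,2\}\norm{F^{[j]}}_\pi^2+\Var\big(f'(S)\nabla h\big)\le d\,\E f'(S)^2 .
\end{equation}
In particular $\Gamma_u\le d/2$, and $\Gamma_1=d/2$.
\end{lemma}

\begin{proof}
First let $f\in\F$ and let $u$ be smooth with $\inf u>0$. Put $\zeta:=f'(S)\nabla h(X)$. Lemma~\ref{Lem:identity} with $z(y)=y$ gives $\E\norm{\nabla F}^2+\E\norm{\zeta}^2\le d\,\E f'(S)^2$. Given $Y=y$, the vector $X$ is uniform on a ball, and on the boundary of this ball $F$ agrees with $G_y=f(y+h)$. By the divergence theorem, $\E\nabla F=\E\nabla G_Y(X)=\E\zeta$. Thus $\E\norm{\zeta}^2=\Var\zeta+\norm{F^{[1]}}_\pi^2$, which gives \eqref{Eq:Gauss}.

For general $u$ use \eqref{Eq:mollify}, with Fatou's lemma on the left and bounded convergence on the right. For general $f$, approximate $f-f'$ in $L_2(\operatorname{law}S)$ by functions in $C_c^\infty(\R)$. By \eqref{Eq:isometry} this yields $f_n\in\F$ with $f_n(W)\to f(W)$ and $f_n'(S)\to f'(S)$ in mean square, and Fatou's lemma applies again. Finally, $\Gamma_1\ge\Var V=d/2$.
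\end{proof}

In the opposite direction we have the following bound for arbitrary factors.

\begin{lemma}\label{Lem:converse}
Fix $\sigma>0$ and a factor $u$. Assume that $h\in L_2(\No(m,\sigma^2I))$ for all $m$, which is the case if $P_u$ has a positive gap for all these targets. Let $Z\sim\No(0,I)$. Then $H_\sigma(m):=\E h(m+\sigma Z)$ is smooth, and for the target $\No(m,\sigma^2I)$ we have
\begin{equation}\label{Eq:converse}
\Gamma_u-\frac d2\ge\sigma^2\Delta H_\sigma(m)+\Var h(m+\sigma Z)\ge\sigma^2\big(\Delta H_\sigma+\norm{\nabla H_\sigma}^2\big)(m).
\end{equation}
\end{lemma}

\begin{proof}
A positive gap gives $\Var W<\infty$ by Lemma~\ref{Lem:variational}, and hence $h=W-V\in L_2(\pi)$. Up to a Gaussian prefactor, $H_\sigma$ is a Laplace transform that converges absolutely everywhere. So it is smooth, with
\begin{equation*}
\sigma\nabla H_\sigma(m)=\E[Z\,h(m+\sigma Z)],\qquad \sigma^2\Delta H_\sigma(m)=\E[(\norm{Z}^2-d)\,h(m+\sigma Z)].
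\end{equation*}
The first inequality follows by expanding $\Gamma_u\ge\Var(\norm{Z}^2/2+h(m+\sigma Z))$. The second is Bessel's inequality for the orthonormal system $Z_1,\dots,Z_d$.
\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{Thm:characterization}
For a factor $u$ on $\R^d$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item $u$ is superharmonic.
\item $\gap_\pi(P_u)\ge\gap_\pi(P_1)$ for every $\pi$ with an arbitrary center and a log-convex profile.
\item $\gap_\pi(P_u)\ge\gap_\pi(P_1)$ for $\pi=\No(m,\sigma^2I)$ and all $m\in\R^d$, $\sigma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a log-convex profile, Lemmas~\ref{Lem:variational} and \ref{Lem:varentropy} give $\gap_\pi(P_1)\le2/(d+2)$. Thus (i) implies (ii) by Theorem~\ref{Thm:comparison}. Clearly (ii) implies (iii).

Assume (iii), that is, $\Gamma_u\le d/2$ for all $m$ and $\sigma$. By \eqref{Eq:converse} we have $\Delta e^{H_\sigma}\le0$ for every $\sigma$. Since $h$ is integrable against a Gaussian density, $H_\sigma\to h$ at every Lebesgue point of $h$ as $\sigma\to0$. For each $n$, the superharmonic functions $\min\{e^{H_\sigma},n\}$ therefore converge boundedly and almost everywhere to $\min\{u,n\}$. This function consequently has a non-positive distributional Laplacian. Letting $n\to\infty$ gives (i).
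\end{proof}

The analogy with Stein's paradox is closest when the variance is known.

\begin{theorem}\label{Thm:Stein}
Let $\pi_m=\No(m,I)$, so that $\gap_{\pi_m}(P_1)=2/(d+2)$ for all $m\in\R^d$.
\begin{enumerate}[(i)]
\item Every factor $u$ satisfies $\inf_m\gap_{\pi_m}(P_u)\le2/(d+2)$.
\item If $d\le2$ and $\gap_{\pi_m}(P_u)\ge2/(d+2)$ for all $m$, then $u$ is constant almost everywhere.
\item If $d\ge3$ and $u$ is a non-constant superharmonic factor, then $\gap_{\pi_m}(P_u)>2/(d+2)$ for all $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{To (i):} Otherwise \eqref{Eq:converse} gives $\Delta H_1+\norm{\nabla H_1}^2\le-\delta$ on $\R^d$ for some $\delta>0$. For $\eta\in C_c^\infty(\R^d)$ it follows that
\begin{equation*}
\delta\int\eta^2\le\int\big(2\eta\,\nabla\eta\cdot\nabla H_1-\eta^2\norm{\nabla H_1}^2\big)\le\int\norm{\nabla\eta}^2 .
\end{equation*}
This fails for a sufficiently wide dilate of any $\eta\ne0$.

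\noindent\textbf{To (ii):} By \eqref{Eq:converse}, the positive function $e^{H_1}$ is superharmonic and hence constant. The first inequality in \eqref{Eq:converse} then gives $\Var h(m+Z)=0$.

\noindent\textbf{To (iii):} Fix $m$ and suppose that $\Gamma_u=d/2$. Choose $f_n\in\F$ with $\E f_n'(S)^2=1$ such that $F_n=f_n\circ W$ satisfies $\Var F_n\to d/2$. By \eqref{Eq:Gauss},
\begin{equation*}
\sum_{j\ge3}\norm{F_n^{[j]}}_\pi^2\to0\qquad\text{and}\qquad\Var\big(f_n'(S)\nabla h\big)\to0 .
\end{equation*}
By the first relation, a subsequence of $F_n-\E F_n$ converges, in $L_2(\pi)$ and almost everywhere, to a non-constant polynomial $Q$ of degree at most two.

To use the second relation, consider the non-decreasing function
\begin{equation*}
D(s):=\inf_{b\in\R^d}\int_{\{W<s\}}\norm{\nabla h-b}^2\,u\dd x .
\end{equation*}
If $D$ vanished identically, $\nabla h$ would equal a constant $b$ almost everywhere, and $u$ would be a multiple of $e^{b\cdot x}$. Such a function is superharmonic only for $b=0$, which is excluded. So $D(s_0)\ge\delta$ for some $s_0\in\R$ and $\delta>0$, and by \eqref{Eq:joint},
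\begin{equation*}
\Var\big(f_n'(S)\nabla h\big)\ge\frac{\delta}{C}\int_{s_0}^\infty f_n'(s)^2e^{-s}\dd s .
\end{equation*}
Hence the oscillation of $f_n$ on any interval $[s_0,s_1]$ tends to zero, and $Q$ is almost everywhere constant on $\{s_0\le W\le s_1\}$. This set has positive measure for large $s_1$, since otherwise $u\le e^{s_0}\varrho$ would be integrable. But the level sets of a non-constant polynomial are null sets. This contradiction shows $\Gamma_u<d/2$.
\end{proof}

\subsection{Polar Slice Sampling}\label{Sec:polar}

We turn to the factors $p_a(x):=\norm{x}^{-a}$ with $a>0$. In the terminology of \cite{Sch} they define $(d-a)$-PSS, and PSS is the case $a=d-1$. We first determine which exponents are free of risk. Elliptical targets can be included at no extra cost.

\begin{corollary}\label{Cor:powers}
Let $\Sigma$ be a positive definite matrix with largest eigenvalue $\lambda_{\max}$.
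\begin{enumerate}[(i)]
\item If $a\le\tr\Sigma/\lambda_{\max}-2$, then $\gap_\pi(P_{p_a})\ge\gap_\pi(P_1)$ for every density
\begin{equation*}
\varrho(x)=\psi\big((x-m)^T\Sigma^{-1}(x-m)/2\big)
\end{equation*}
with $m\in\R^d$ and a log-convex profile $\psi$. For $\pi=\No(m,\Sigma)$ the inequality is strict.
\item If $a>\tr\Sigma/\lambda_{\max}-2$, then $\gap_\pi(P_{p_a})<\gap_\pi(P_1)$ for $\pi=\No(m,\Sigma)$ and some $m$.
\item For $d\ge2$ and $\pi=\No(m,I)$, PSS has a strictly smaller gap than USS whenever $\norm{m}$ is large enough.
\end{enumerate}
\end{corollary}

\begin{proof}
The substitution $x=\Sigma^{1/2}y$ makes the target spherically symmetric and turns the factor into $u(y)=(y^T\Sigma y)^{-a/2}$. For $y\ne0$,
\begin{equation*}
\Delta u(y)=a\,(y^T\Sigma y)^{-a/2-1}\Big((a+2)\frac{y^T\Sigma^2y}{y^T\Sigma y}-\tr\Sigma\Big).
\end{equation*}
With $u(0)=\infty$ the mean value inequality at the origin is trivial. So $u$ is superharmonic if and only if $(a+2)\lambda_{\max}\le\tr\Sigma$. Now (i) follows from Theorems~\ref{Thm:characterization} and \ref{Thm:Stein}. In case (ii), Theorem~\ref{Thm:characterization} provides a target $\No(m,\sigma^2\Sigma)$ for which USS has the larger gap, and we may rescale to $\sigma=1$ because $p_a$ is homogeneous.

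For (iii), a rotation and a dilation replace the target by $\No(e_1,\sigma^2I)$ with $\sigma=1/\norm{m}$. The function $h=\log p_{d-1}$ is locally integrable, smooth near $e_1$ and of logarithmic growth. Therefore $(\Delta H_\sigma+\norm{\nabla H_\sigma}^2)(e_1)$ tends to $(\Delta p_{d-1}/p_{d-1})(e_1)=d-1>0$ as $\sigma\to0$, and \eqref{Eq:converse} applies.
\end{proof}

In (i) the sampler needs neither $m$ nor $\Sigma$, only a lower bound on the effective dimension $\tr\Sigma/\lambda_{\max}$. The same quantity appears in Bock's condition for shrinkage estimation \cite{Bo}. For $\Sigma=I$ the largest exponent allowed in (i) is $d-2$, which corresponds to $2$-PSS. We show that this sampler keeps the dimension independence of PSS, and we quantify its gain when the center is missed.

\begin{theorem}\label{Thm:2PSS}
Let $d\ge3$ and $u(x)=\norm{x}^{2-d}$.
\begin{enumerate}[(i)]
\item For every target with an arbitrary center and a log-convex profile, $\gap_\pi(P_u)\ge\gap_\pi(P_1)$.
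\item Let $\varrho(x)=e^{-\phi(\norm{x})}\ind_{(0,\kappa)}(\norm{x})$, where $\kappa\in(0,\infty]$ and $\phi\colon(0,\kappa)\to\R$ is convex with $\phi(r)\to\infty$ as $r\nearrow\kappa$. Then $\gap_\pi(P_u)\ge1/3$.
\item For $\pi_m=\No(m,I)$,
\begin{equation*}
\lim_{d\to\infty}\ \sup_{m\in\R^d}\ \bigg|\frac{\gap_{\pi_m}(P_1)}{\gap_{\pi_m}(P_u)}-1+\Big(\frac{d}{d+\norm{m}^2}\Big)^2\bigg|=0 .
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
We comment on the statement.
\begin{itemize}
\item The class in (ii) contains the class for which \cite[Theorem~3.13]{RS} bounds the gap of PSS by $1/2$.
\item In polar coordinates, the second step of Algorithm~\ref{alg} for PSS is uniform in direction and radius. For $2$-PSS it is uniform in direction and squared radius.
\item Suppose the pole misses the mean by one standard deviation in every coordinate, so that $\norm{m}^2=d$. By (iii), the gap is then still asymptotically $4/3$ times that of USS.
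\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{Thm:2PSS}]
\textbf{To (i):} This is Corollary~\ref{Cor:powers}~(i) with $\Sigma=I$.

\noindent\textbf{To (ii):} We have $W(x)=\omega(\norm{x})$ with $\omega(r)=\phi(r)-(d-2)\log r$. This function is strictly convex and tends to infinity at both ends of $(0,\kappa)$. (If $\kappa=\infty$, then $\phi$ grows at least linearly.) For $s>\min\omega$ it follows that $\{\omega<s\}=(r_-(s),r_+(s))$, where $r_+$ is concave and strictly increasing, $r_-$ is convex and strictly decreasing, and both tend to the minimizer of $\omega$ as $s\searrow\min\omega$. In polar coordinates, the function $\ell$ of Proposition~\ref{Prop:RS} satisfies
\begin{equation*}
\ell(e^{-s})^{1/2}=c_d\sqrt{r_+(s)^2-r_-(s)^2}
\end{equation*}
with a constant $c_d>0$. On $\{0\le r_-\le r_+\}$, the square root is the geometric mean of $r_+-r_-$ and $r_++r_-$, so it is jointly concave. It increases in $r_+$ and decreases in $r_-$. Thus $s\mapsto\ell(e^{-s})^{1/2}$ is concave and strictly increasing on $(\min\omega,\infty)$, with limit zero at the left end. Proposition~\ref{Prop:RS} with $k=2$ gives the claim.

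\noindent\textbf{To (iii):} By rotational invariance we may assume that $m$ is a multiple of $e_1$. By passing to subsequences, it suffices to consider $m=m_d$ such that $\lambda_d:=d/(d+\norm{m}^2)$ converges to some $\lambda\in[0,1]$, and to prove
\begin{equation}\label{Eq:limit}
\Gamma_u/d\to(1-\lambda^2)/2 .
\end{equation}
Write $X=m+Z$ and $\norm{X}^2=(d+\norm{m}^2)(1+\theta)$. Then
\begin{equation*}
\theta=\frac{2m\cdot Z+\norm{Z}^2-d}{d+\norm{m}^2},\qquad\E\theta^2\le\frac4d .
\end{equation*}

We begin with the lower bound. Up to an additive constant and a remainder that is bounded in probability, $W(X)=\frac12\norm{Z}^2-\frac{d-2}2\log\norm{X}^2$ equals
\begin{equation*}
\frac{\norm{Z}^2-d}{2}-\frac{d}{2}\,\theta=(1-\lambda_d)\frac{\norm{Z}^2-d}{2}-\lambda_d\,m\cdot Z .
\end{equation*}
Note that $\lambda_d^2\norm{m}^2=d\lambda_d(1-\lambda_d)$. After division by $\sqrt d$, the displayed variable therefore converges in distribution to a centered Gaussian with variance $(1-\lambda)^2/2+\lambda(1-\lambda)=(1-\lambda^2)/2$. Since $\Gamma_u\ge\Var W$, we get $\liminf\Gamma_u/d\ge(1-\lambda^2)/2$.

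For the upper bound we may assume $\lambda>0$, because $\Gamma_u\le d/2$. The idea is that the variance term in \eqref{Eq:Gauss} is large on most slices, and that the remaining slices are too rare to matter. Let $\nabla'h$ and $X'$ consist of the last $d-1$ coordinates of $\nabla h$ and $X$. Then
\begin{equation*}
\frac{\norm{\nabla'h(X)}^2}{d}=\frac{(d-2)^2\norm{X'}^2}{d\,\norm{X}^4}\to\lambda^2
\end{equation*}
in probability. Fix $\varepsilon\in(0,1)$. The set $B:=\{\norm{\nabla'h}^2<(1-\varepsilon)\lambda^2d\}$ thus satisfies $\pi(B)\to0$. Define
\begin{equation*}
M(s):=\int_{\{W<s\}}u\dd x,\qquad N(s):=\int_{B\cap\{W<s\}}u\dd x,\qquad A:=\{s\in\R: N(s)>\varepsilon M(s)\}.
\end{equation*}
The functions $M$ and $N$ are finite and non-decreasing. They are continuous, as the level sets of $W$ are null sets. Suppose that $A$ meets $[j,j+1)$ for an integer $j$, and let $s_j$ be the supremum of the intersection. Since $\varrho=e^{-W}u$,
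\begin{equation*}
\Prob\big(W\in A\cap[j,j+1)\big)\le\frac{e^{-j}M(s_j)}{C}\le\frac{e^{-j}N(j+1)}{\varepsilon C}\le\frac{e^2}{\varepsilon C}\int_{j+1}^{j+2}e^{-s}N(s)\dd s .
\end{equation*}
Summing over $j$ gives $\Prob(W\in A)\le e^2\pi(B)/\varepsilon\to0$.

Now let $f\in\F$ and write $f=f_1+f_2$ with bounded Lipschitz functions satisfying $f_1'=f'\ind_{A^c}$ and $f_2'=f'\ind_A$. On the event $\{S\notin A\}$ we have $\E[\norm{\nabla'h}^2\mid S]\ge(1-\varepsilon)^2\lambda^2d$ by \eqref{Eq:joint}. The reflection $x'\mapsto-x'$ shows that $f_1'(S)\nabla'h(X)$ has a symmetric distribution. Hence
\begin{equation*}
\Var\big(f_1'(S)\nabla h\big)\ge\E\big[f_1'(S)^2\norm{\nabla'h}^2\big]\ge(1-\varepsilon)^2\lambda^2d\;\E f_1'(S)^2,
\end{equation*}
and \eqref{Eq:Gauss} yields
\begin{equation*}
\Var f_1(W)\le\gamma_1\,\E f_1'(S)^2,\qquad\gamma_1:=\frac d2\big(1-(1-\varepsilon)^2\lambda^2\big).
\end{equation*}
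Also by \eqref{Eq:Gauss}, the function $f_2\circ W$ lies in $H^1$ with $\E\norm{\nabla(f_2\circ W)}^2\le d\,\E f_2'(S)^2$. By the chain rule its gradient vanishes almost everywhere outside $\{W\in A\}$. Lemma~\ref{Lem:hyper} therefore gives
\begin{equation*}
\Var f_2(W)\le\gamma_2\,\E f_2'(S)^2,\qquad\gamma_2:=d\,\tau\big(\Prob(W\in A)\big)=o(d).
\end{equation*}
We have $\E f'(S)^2=\E f_1'(S)^2+\E f_2'(S)^2$. The triangle inequality for standard deviations and the Cauchy--Schwarz inequality now show $\Gamma_u\le\gamma_1+\gamma_2$. Letting $d\to\infty$ and then $\varepsilon\to0$ proves \eqref{Eq:limit}.
\end{proof}

\section{Concluding Remarks}\label{Sec:Con}

We asked which factors can replace that of USS without risk when the center of the target is unknown. For spherically symmetric targets with a log-convex profile, they are the superharmonic ones. PSS is not among them. For $d\ge3$, lowering its exponent by one gives a sampler that is never worse than USS on this class and still has a dimension-independent gap on the class of \cite{RS}. Since superharmonicity is preserved under sums, the comparison with USS also covers factors $\sum_i\norm{x-m_i}^{2-d}$ with several candidate centers.

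Some limitations should be stated. Corollary~\ref{Cor:powers} shows that PSS loses against USS for distant centers, but not that the loss is large. The comparison concerns the spectral gap and does not hold for every observable, see Remark~\ref{Rem:IAT}. For profiles that are not log-convex, domination can fail, as in Example~\ref{Ex:sharp}. We do not know whether, for $d\ge3$, the bound \eqref{Eq:gapmin} remains true for every non-increasing profile. In the smooth case, convexity was used only in Step~3 of the proof.

Finally, all results concern Algorithm~\ref{alg}, whose second step is rarely feasible in high dimension. The Gibbsian scheme of \cite{SHR} has an evident counterpart for $2$-PSS, in which the squared radius is updated. General comparisons of ideal and hybrid slice samplers \cite{PRSW} lose a factor that depends on the kernels used on the slices, so they do not preserve an exact ordering. It would be interesting to know whether a Stein effect also holds between two implementable samplers.

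\appendix
\section{Auxiliary Results}

The first lemma uses the scaling argument by which \cite{FMW} bound the variance of $\log\varrho$ from above for log-concave densities. Here it is applied in the opposite direction.

\begin{lemma}\label{Lem:varentropy}
If $\pi$ has a log-convex profile, then $\Var V\ge d/2$.
\end{lemma}

\begin{proof}
Write $\psi=e^{-v}$ with concave $v$. As $\varrho$ is bounded, $I(\alpha):=\int\varrho^\alpha\dd x$ is finite for $\alpha\ge1$, and
\begin{equation*}
\alpha^{d/2}I(\alpha)=\int_{\R^d}\exp\Big(-\alpha\,v\Big(\frac{\norm{x}^2}{2\alpha}\Big)\Big)\dd x .
\end{equation*}
The perspective $\alpha\mapsto\alpha\,v(t/\alpha)$ of a concave function is concave. So the integrand is log-convex in $\alpha$, and by H\"older's inequality so is the integral. Hence $(\log I)''(\alpha)\ge d/(2\alpha^2)$ for $\alpha>1$. The left-hand side is the variance of $V$ under the density proportional to $\varrho^\alpha$. If $\Var V<\infty$, it tends to $\Var V$ as $\alpha\searrow1$ by dominated convergence. Otherwise there is nothing to prove.
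\end{proof}

The next lemma is a standard consequence of hypercontractivity, in the manner of Talagrand \cite{Ta}.

\begin{lemma}\label{Lem:hyper}
Let $\pi=\No(m,I)$ and $G\in H^1$ with $\Prob(\nabla G(X)\ne0)\le p\le1$. Then
\begin{equation*}
\Var G\le\tau(p)\,\E\norm{\nabla G}^2,\qquad\tau(p):=2\int_0^\infty e^{-2t}p^{\tanh t}\dd t,
\end{equation*}
and $\tau(p)\to0$ as $p\to0$.
\end{lemma}

\begin{proof}
Let $(O_t)$ be the Ornstein--Uhlenbeck semigroup of $\pi$. We have $\Var G=2\int_0^\infty e^{-2t}\,\E\norm{O_t\nabla G}^2\dd t$, and by Nelson's theorem $O_t$ is a contraction from $L_q(\pi)$ to $L_2(\pi)$ for $q=1+e^{-2t}$, see \cite{BGL}. Together with $\norm{O_t\nabla G}\le O_t\norm{\nabla G}$ and H\"older's inequality this gives
\begin{equation*}
\E\norm{O_t\nabla G}^2\le\big(\E\norm{\nabla G}^q\big)^{2/q}\le p^{2/q-1}\,\E\norm{\nabla G}^2 ,
\end{equation*}
where $2/q-1=\tanh t$. The last claim follows by dominated convergence.
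\end{proof}

\begin{proposition}\label{Prop:RS}
Let $k$ be a positive integer and $\ell(t):=\int_{\{\varrho/u>t\}}u\dd x$ for $t>0$. Suppose that $\ell$ is continuous and that $s\mapsto\ell(e^{-s})^{1/k}$ is strictly increasing and concave on the interval where it is positive. Then $\gap_\pi(P_u)\ge1/(k+1)$.
\end{proposition}

\begin{proof}
See \cite[Theorem~3.9 and Proposition~A.5]{RS}. The limit conditions required there hold because $\ell$ is non-increasing and not identically zero, and $\ell(t)\le C/t$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AG} D.~H. Armitage and S.~J. Gardiner. \emph{Classical Potential Theory}. Springer, 2001.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BG} J. Besag and P.~J. Green. Spatial statistics and Bayesian computation. \emph{J. R. Stat. Soc. B} 55 (1993), 25--37.
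\bibitem{Bo} M.~E. Bock. Minimax estimators of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 3 (1975), 209--218.
\bibitem{Br} L.~D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42 (1971), 855--903.
\bibitem{CR} D. Cordero-Erausquin and L. Rotem. Improved log-concavity for rotationally invariant measures of symmetric convex sets. \emph{Ann. Probab.} 51 (2023).
\bibitem{FMW} M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, Birkh\"auser, 2016.
\bibitem{GLX} E.~I. George, F. Liang and X. Xu. Improved minimax predictive densities under Kullback--Leibler loss. \emph{Ann. Statist.} 34 (2006), 78--91.
\bibitem{Hei} M.~J. Heiner et al. Quantile slice sampling. arXiv:2407.12608, 2024.
\bibitem{Ko} F. Komaki. Shrinkage priors for Bayesian prediction. \emph{Ann. Statist.} 34 (2006), 808--819.
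\bibitem{NRS} V. Natarovskii, D. Rudolf and B. Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. \emph{Ann. Appl. Probab.} 31 (2021), 806--825.
\bibitem{PRSW} S. Power, D. Rudolf, B. Sprungk and A.~Q. Wang. Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678, 2024.
\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal. The polar slice sampler. \emph{Stoch. Models} 18 (2002), 257--280.
\bibitem{RS} D. Rudolf and P. Sch\"ar. Dimension-independent spectral gap of polar slice sampling. \emph{Stat. Comput.} 34 (2024). arXiv:2305.03685.
\bibitem{RS26} D. Rudolf and P. Sch\"ar. Dimension-independent spectral gap of Gibbsian polar slice sampling. arXiv:2612.33243, 2026.
\bibitem{Sch} P. Sch\"ar. Wasserstein contraction and spectral gap of slice sampling revisited. \emph{Electron. J. Probab.} 28 (2023). arXiv:2305.16984.
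\bibitem{SHR} P. Sch\"ar, M. Habeck and D. Rudolf. Gibbsian polar slice sampling. In \emph{Proc. 40th Int. Conf. on Machine Learning}, 2023.
\bibitem{St56} C. Stein. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1956, 197--206.
\bibitem{St81} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9 (1981), 1135--1151.
\bibitem{Ta} M. Talagrand. On Russo's approximate zero-one law. \emph{Ann. Probab.} 22 (1994), 1576--1587.
\end{thebibliography}

\end{document}
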